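# Limits of the Stepsized Newton Method: Matching Lower Bounds for Nonnegative Stepsize Schedules and Descent Linesearches

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast the Newton method can converge when only its stepsizes are tuned. For convex functions whose Hessian or third derivative is Hölder continuous in local norms, with total smoothness order $q\in[2,4]$, known schedules attain the rate $\mathcal O(k^{-(q-1)})$, up to $\mathcal O(k^{-3})$. We prove matching lower bounds for nonnegative stepsizes. For every horizon $k$ and cap $A\ge1$, we construct one function in dimension $\mathcal O(k^{5/2}\log(2kA))$ on which no $k$ stepsizes from $[0,A]$, and no descent linesearch, improve these rates by more than an absolute constant. This holds even if the stepsizes are chosen with full knowledge of the function. The constant does not depend on $A$, so long steps, which accelerate gradient descent, do not improve the worst-case rate. Negative stepsizes are not covered.

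## 1 Introduction

The Newton method is valued for its affine invariance and its quadratic convergence near a solution. Far from a solution the full step is unreliable, and the simplest remedy is to keep its direction and change its length,
$$
x^{i+1}=x^i-\alpha_i\,[\nabla^2 f(x^i)]^{-1}\nabla f(x^i). \tag{1}
$$

Global guarantees for (1) have improved in several stages. Nesterov and Nemirovski (1994) gave a damping rule for self-concordant functions. Hanzely et al. (2022) measured the Lipschitz continuity of the Hessian in local norms and obtained a schedule with the $\mathcal O(k^{-2})$ rate of cubic regularization (Nesterov and Polyak, 2006). Hanzely, Abdukhakimov and Takáč (2024) then showed that the same iteration profits from smoothness of the third derivative. Their schedule RN, backtracking procedure UN and linesearch GRLS converge as $\mathcal O(k^{-(q-1)})$ for smoothness of order $q\in[2,4]$.

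Even $\mathcal O(k^{-3})$ is far from the oracle lower bound $\Omega(k^{-5})$ for functions with a Lipschitz third derivative in the Euclidean norm (Arjevani et al., 2019). First-order methods suggest that better stepsizes might narrow this gap. Gradient descent provably speeds up when its schedule contains occasional long steps (Altschuler and Parrilo, 2023), and Hanzely et al. (2024) cite this as a motivation for their work. This leads to the question:

> *Can longer steps, better linesearches, or planning many iterations ahead take the Newton method beyond $\mathcal O(k^{-3})$?*

For nonnegative schedules and descent linesearches, the answer is no. In sufficiently high dimension, the rate $k^{-(q-1)}$ is optimal for every $q\in[2,4]$. A single function serves for all $q$ and for all stepsize sequences below an arbitrary prescribed cap.

### 1.1 Notation

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with positive definite Hessians, minimizer $x^*$ and optimal value $f_*$. We write $f_i=f(x^i)-f_*$. Euclidean norms of vectors and multilinear forms are denoted by $\|\cdot\|_2$. The local norms and the Newton direction are
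$$
\|h\|_x=\langle\nabla^2f(x)h,h\rangle^{1/2},\qquad \|g\|_x^*=\langle g,\nabla^2f(x)^{-1}g\rangle^{1/2},\qquad v(x)=-[\nabla^2f(x)]^{-1}\nabla f(x).
$$
The initial level set is $\mathcal Q=\{x:f(x)\le f(x^0)\}$, and its diameter is $D=\sup_{x,u\in\mathcal Q}\|x-u\|_x$.

**Definition 1** (Hanzely et al., 2024). For $p\in\{2,3\}$ and $\nu\in[0,1]$, let $L_{p,\nu}$ be the smallest constant such that
$$
\|\nabla^pf(x)-\nabla^pf(u)\|_{op}\le L_{p,\nu}\|x-u\|_x^\nu\qquad\text{for all }x,u\in\mathbb R^d,
$$
where the operator norm is induced by $\|\cdot\|_x$. We set $q=p+\nu$ and $M_q=L_{p,\nu}$. Statements about $q=3$ apply to both $L_{2,1}$ and $L_{3,0}$.

Theorem 4 of Hanzely et al. (2024) assumes that the Hessian change is $\gamma$-bounded along the iterates,
$$
\|\nabla f(x^{i+1})\|_{x^i}^{*2}\ge\gamma\,\|\nabla f(x^{i+1})\|_{x^{i+1}}^{*2}. \tag{2}
$$
For fixed $\gamma$, it gives
$$
f_k\le \mathcal O\!\left(\frac{M_qD^q}{k^{q-1}}\right)+\|\nabla f(x^0)\|_{x^0}^*\,D\,e^{-k/4}. \tag{3}
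$$

### 1.2 Stepsizes in hindsight

We place no restriction on how stepsizes are computed.

**Definition 2.** Let $A\ge1$. A run of (1) is *$A$-admissible* if, at every iteration, $\alpha_i\ge0$ and either $\alpha_i\le A$ or $f(x^{i+1})\le f(x^i)$.

The runs of RN, UN and GRLS are $1$-admissible. So are those of the exact, Armijo and Wolfe linesearches over $[0,\infty)$. The first $k$ steps of any predetermined nonnegative schedule are $A$-admissible for some $A$. A bound for all admissible runs also covers randomized rules with values in $[0,A]$, and stepsizes optimized jointly for the given function.

**Remark.** No function can make the Newton direction poor everywhere. Let $x$ maximize $\langle\nabla f(x),x-x^*\rangle$ over a level surface $\{f=c\}$ with $c>f_*$. The Lagrange condition gives $\nabla^2f(x)(x-x^*)=\alpha\nabla f(x)$ for some $\alpha$, and pairing with $x-x^*$ shows that $\alpha>0$. Thus every level surface contains a point from which one step of (1) lands on $x^*$. A lower bound has to keep all admissible runs away from such points.

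### 1.3 Misleading the Newton direction

Our function has many *side coordinates*. Each has curvature $1$ at zero and curvature of order $\ell^2$ beyond distance $\ell$, where $\ell$ is large. If the Newton direction has a large component along a side coordinate that is still near zero, then the Hessian badly underestimates the cost of the step. The best step then gains only an $\mathcal O(\ell^{-2})$ fraction of the gap.

To repeat this at every iteration, we add a *clock* coordinate, which the Newton direction always increases. A small off-diagonal Hessian entry couples the clock to the side coordinates indexed by its current value. Nonnegative steps never move the clock backward, so the coupled coordinates are always near zero.

One clock does not suffice against long steps, which could run it to its end at the price of a temporary increase in $f$. We therefore use a clock for each scale of function values. A long step raises the value and thereby activates a clock whose side coordinates are still unused.

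## 2 Contributions

- **Optimality of the rates up to $\mathcal O(k^{-3})$.** For all $k$ and $A$, we construct a function in dimension $\mathcal O(k^{5/2}\log(2kA))$ on which every $A$-admissible run has $f_k\ge c\,M_qD^q/k^{q-1}$ for all $q\in[2,4]$ (Theorem 1). The constant $c>0$ is absolute, and (2) holds with $\gamma=10^{-3}$.

- **Greedy is as good as hindsight in the worst case.** Among problems of arbitrary dimension with $M_qD^q\le\mathcal Rf_0$, the best admissible run needs $\Theta(\mathcal R^{1/(q-1)})$ iterations in the worst case to halve the gap. Exact linesearch on $[0,1]$ attains this order (Theorem 2 and Corollary 1).

- **Stronger growth assumptions do not help.** The function is strongly convex and uniformly star-convex of degree two in local norms. It also shows that the leading factor in the relative-size guarantee of Hanzely et al. (2024) is optimal for admissible runs (Proposition 1 and Corollary 2).

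- **A separation from gradient descent.** On functions with condition number $\kappa$, admissible Newton runs can need $\Omega(\kappa)$ iterations to halve the gap. Gradient descent with the silver schedule needs only $\mathcal O(\kappa^{0.787})$ (Corollary 3).

**Table 1.** Dependence of worst-case bounds on the number of iterations.

| Methods | Smoothness | Bound | Reference |
|---|---|---|---|
| RN, UN, GRLS, assuming (2) | local norms, $q\in[2,4]$ | $\mathcal O(k^{-(q-1)})$ | Hanzely et al. (2024) |
| Deterministic methods of order 2; of order 3 | Euclidean, $q=3$; $q=4$ | $\Omega(k^{-7/2})$; $\Omega(k^{-5})$ | Arjevani et al. (2019) |
| Exact linesearch on $[0,1]$ | local norms, $q\in[2,4]$ | $\mathcal O(k^{-(q-1)})$ | Theorem 2 |
| Every $A$-admissible run | local norms, $q\in[2,4]$ | $\Omega(k^{-(q-1)})$ | **Theorem 1** |

### 2.1 Most relevant literature

The closest works are Hanzely et al. (2022, 2024), whose function classes and upper bounds we adopt. We are not aware of a published lower bound matching their $\mathcal O(k^{-3})$ rate.

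Oracle lower bounds (Agarwal and Hazan, 2018; Arjevani et al., 2019) limit the information available to a method. For a Lipschitz third derivative in the Euclidean norm, the exponent $5$ is attained even with Hessian queries alone (Dorn, 2026). Our bound instead concerns the points reachable along Newton directions when the whole function is known. From the oracle constructions we borrow the idea of confronting each step with a new coordinate.

Examples where the Newton method with a linesearch fails were given by Mascarenhas (2007), Jarre and Toint (2016), and Bolte and Pauwels (2022). Cartis et al. (2010) constructed slow nonconvex examples, and Karimireddy et al. (2018) compared linesearches with trust regions. These works do not address the optimality of (3).

Two other earlier ideas are related to our construction. Knyazev and Lashuk (2007) used a varying preconditioner to turn each search direction into a new dimension, slowing conjugate gradients to the speed of steepest descent. Here the preconditioner must be the true Hessian of one fixed smooth function. Lower bounds for interior-point methods (Todd and Ye, 1996; Allamigeon et al., 2022) exploit paths that cannot be followed with few straight segments.

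For gradient descent, the limits of predetermined schedules were studied by Ma and Chen (2026), Ye and Liu (2026), and Jeong and Hong (2026). In that setting the hard function may depend on the schedule. Ours depends only on the horizon and the cap.

## 3 Hard function

Fix two $C^\infty$ functions on $\mathbb R$:

- $\omega$ vanishes outside $(-1,1)$ and satisfies $\omega(u)=u$ for $|u|\le\frac12$;
- $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.

The construction has integer parameters $\ell,S\ge1$ and a small constant $\varepsilon\in(0,1)$. The letter $C$ denotes constants that depend only on $\omega$ and $\chi$ and may change from line to line. Define $\psi$ by
$$
\psi(0)=\psi'(0)=0,\qquad \psi''(z)=1+\frac{\ell^2z^2}{\ell^2+z^2}.
$$
For $s=0,\dots,S$, put $\lambda_s=4^s$ and $r_s=\ell^3\lambda_s$. Let $J=\{-\ell^3,\dots,\ell^3\}$.

A point $x$ consists of a scalar $y$ and $S+1$ *blocks*. Block $s$ has a clock $t_s\in\mathbb R$ and side coordinates $z_s=(z_{s,j})_{j\in J}$. Thus $d=1+(S+1)(2\ell^3+2)$. We write $t=(t_0,\dots,t_S)$. The base function is
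$$
F(x)=\frac{y^2}2+\sum_{s=0}^S\Big[\frac{t_s^2}2+\sum_{j\in J}\lambda_s^2\,\psi\Big(\frac{z_{s,j}}{\lambda_s}\Big)\Big].
$$
Each block has a term that drives its clock and a term that couples the clock to the side coordinates,
$$
U_s(x)=-r_st_s,\qquad W_s(x)=\lambda_s^2\sum_{j\in J}\omega\Big(\frac{t_s}{\lambda_s}-j\Big)\,\omega\Big(\frac{z_{s,j}}{\lambda_s}\Big).
$$
These terms are activated as $F$ grows:
$$
f(x)=F(x)+\varepsilon\sum_{s=0}^S\Big[\chi\Big(\frac{F(x)}{r_s^2}\Big)U_s(x)+\chi\Big(\frac{F(x)}{4r_s^2}\Big)W_s(x)\Big]. \tag{4}
$$
The initial point $x^0$ has $y=\sqrt{32}\,r_0$ and all other coordinates zero. Hence $f(x^0)=F(x^0)=16r_0^2=16\ell^6$.

### 3.1 Hölder continuity

Let $|\cdot|_x$ and $|\cdot|_x^*$ denote the local norms defined by $\nabla^2F(x)$. We first collect the properties of the base function. The remaining proofs are in Appendix A.

**Lemma 1.** For all $x,u\in\mathbb R^d$ and $\tau\in[0,1]$:

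(a) $I\preceq\nabla^2F(x)\preceq(1+\ell^2)I$, and $\|\nabla^mF(x)\|_2\le C\ell^{4-m}$ for $m=2,3,4$.

(b) $\tau^2\nabla^2F(x)\preceq\nabla^2F(\tau x)\preceq\nabla^2F(x)$.

(c) $|\nabla F(x)|_x^{*2}\le2F(x)$, $\ |x|_x^2\le12F(x)$, and $|u|_x^2\le12(F(x)+F(u))$.

(d) If $|z|\le\frac12$ and $\delta\in\mathbb R$, then $\psi(z+\delta)-\psi(z)-\psi'(z)\delta\ge\ell^2\delta^2/16-\ell^4$.

The perturbation in (4) is small relative to $\nabla^2F$, uniformly in $\ell$ and $S$.

**Lemma 2.** If $\varepsilon$ is below a sufficiently small absolute constant, then for all $x$:

(a) $\frac9{10}\nabla^2F(x)\preceq\nabla^2f(x)\preceq\frac{11}{10}\nabla^2F(x)$ and $\frac9{10}F(x)\le f(x)\le\frac{11}{10}F(x)$. In particular, $x^*=0$ and $f_*=0$.

(b) $L_{p,\nu}\le C\ell^{4-p-\nu}$ for all $p\in\{2,3\}$ and $\nu\in[0,1]$.

(c) $\|\nabla f(x)\|_x^{*2}\le17F(x)$, $\ \|v(x)\|_2\le5\sqrt{F(x)}$, and $|\langle\nabla F(x),v(x)\rangle|\le8F(x)$.

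### 3.2 Newton direction

When a block $s$ is fixed, we use the scaled coordinates $T=t_s/\lambda_s$ and $Z_j=z_{s,j}/\lambda_s$. We write $\dot T$ and $\dot Z_j$ for the corresponding components of $v(x)/\lambda_s$.

**Definition 3.** Block $s$ is *clean* at $x$ if
$$
|Z_j|\le\tfrac14\max\{T-j+1,\,0\}\qquad\text{for all }j\in J\text{ with }j>T-1 .
$$

In a clean block, $Z_j=0$ when $j\ge T+1$, and $|Z_j|\le\frac12$ when $|T-j|<1$. Coordinates that the clock has left behind are unrestricted. A block with $z_s=0$ is clean.

**Lemma 3.** There are absolute constants $\varepsilon>0$ and $\ell_0$ such that Lemma 2 applies and the following holds for all $\ell\ge\ell_0$, with $\eta=(\varepsilon/160)^2$.

(a) If $F(x)\le4r_s^2$ and $z_s=0$, then $\dot Z_j=0$ for all $j\in J$.

(b) Suppose that $2r_s^2\le F(x)\le256r_s^2$, that $\|t\|_2^2\le\eta F(x)$, and that block $s$ is clean at $x$. Then block $s$ is clean at $x+\alpha v(x)$ for every $\alpha\ge0$.

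(c) If, in addition to the assumptions of (b), $F(x)\ge8r_s^2$, then some $j\in J$ has $|Z_j|\le\frac12$ and $|\dot Z_j|\ge\varepsilon^2\ell^3/4$.

From now on, $\varepsilon$ and $\eta$ have these values.

### 3.3 One-step progress

The coordinate found in Lemma 3(c) limits the progress of short steps and makes long steps increase the function.

**Lemma 4.** There are absolute constants $K\ge1$ and $\ell_1\ge\ell_0$ such that, for $\ell\ge\ell_1$ and under the assumptions of Lemma 3(c), every $\alpha\ge0$ satisfies
$$
F(x+\alpha v(x))\ge\Big[1-\frac K{\ell^2}+\frac{50}\eta(\alpha+\alpha^2)\Big]F(x). \tag{5}
$$

The last term in the bracket keeps the clocks small relative to $\sqrt F$. This allows us to apply (5) repeatedly.

## 4 Lower bound for admissible stepsizes

**Theorem 1.** There is an absolute constant $C_0$ with the following property. For every integer $k\ge1$ and every $A\ge1$, there exist a dimension $d\le C_0k^{5/2}\log(2kA)$, a strongly convex $C^\infty$ function $f:\mathbb R^d\to\mathbb R$, and a point $x^0\ne x^*$ such that every $A$-admissible run from $x^0$ satisfies
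$$
\min_{0\le i\le k}f_i\ \ge\ \frac35f_0\ \ge\ \frac{M_qD^q}{C_0\,k^{q-1}}\qquad\text{for all }q\in[2,4]. \tag{6}
$$
Moreover, $D^2\le88f_0$ and $\|\nabla f(x^0)\|_{x^0}^*D\le39f_0$. Every such run satisfies (2) with $\gamma=10^{-3}$ for all $i<k$.

On this function the exponential term in (3) is at most $39e^{-k/4}f_0$. Consequently, no admissible stepsize rule can replace $k^{-(q-1)}$ in (3) by $o(k^{-(q-1)})$, even under assumption (2) with $\gamma=10^{-3}$. For a Lipschitz third derivative, (6) reads
$$
f(x^k)-f_*\ge\frac{L_{3,1}D^4}{C_0\,k^3}.
$$

## 5 Matching linesearch guarantee

Greedy Newton (Shea and Schmidt, 2024) chooses the stepsize by exact linesearch, here over $[0,1]$. Corollary 2 of Hanzely et al. (2024) gives it a rate of the form (3), assuming (2) and a bound on gradient growth. To compare both bounds on the same class, we record a version without these two assumptions.

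The argument is standard. It follows Nesterov and Polyak (2006) and Hanzely et al. (2022), and controls the third derivative through convexity as in Nesterov (2021).

**Theorem 2.** Let $f$ be convex with positive definite Hessians and a minimizer. Suppose that $D<\infty$ and $L_{p,\nu}\le M$ with $M>0$, and let $q=p+\nu$. For all $k\ge1$, Greedy Newton satisfies
$$
f_k\le\frac32MD^q\Big(\frac{24}k\Big)^{q-1}+\Big(\frac34\Big)^{k/2}f_0 .
$$

**Corollary 1.** Fix $p$, $\nu$, $A\ge1$ and $\mathcal R\ge1$. Consider all problems as in Theorem 2, in all dimensions, with $f_0>0$ and $M_qD^q\le\mathcal Rf_0$. For each problem, take the shortest $A$-admissible run that reaches $f_i\le f_0/2$. The worst-case length of this run is
$$
\Theta\big(\mathcal R^{1/(q-1)}\big),
$$
with absolute implied constants. Greedy Newton attains this order.

## 6 Global (super)linear convergence rates

Hanzely et al. (2024) also give linear and superlinear rates under two growth conditions. The first is *$\mu_2$-uniform star-convexity* of degree two in local norms: for all $x$ and all $\tau\in[0,1]$,
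$$
f(\tau x+(1-\tau)x^*)\le\tau f(x)+(1-\tau)f_*-\frac{\tau(1-\tau)\mu_2}2\|x-x^*\|_x^2 .
$$
The second uses the *relative size* $D_q$ and its normalization $V_f$, adapted from Doikov et al. (2024). They enter the rate through the ratio
$$
\frac{D_q^q}{V_f}=\sup_{x\ne u\in\mathcal Q}\frac{\|x-u\|_x^q}{\langle\nabla f(x)-\nabla f(u),x-u\rangle}.
$$
Our function satisfies both conditions.

**Proposition 1.** The function in Theorem 1 is uniformly star-convex with $\mu_2=\frac18$. For an absolute constant $C_1$, its Euclidean condition number is at most $C_1k$, and
$$
\big(M_qD_q^q/V_f\big)^{1/(q-1)}\le C_1k\qquad\text{for all }q\in[2,4].
$$

Theorem 6 of Hanzely et al. (2024) bounds the iteration count by $(M_qD_q^q/V_f)^{1/(q-1)}$ times a logarithm, plus a logarithmic term. Theorem 1 and Proposition 1 immediately show that this factor is necessary.

**Corollary 2.** On the function in Theorem 1, for every $q\in[2,4]$, every $A$-admissible run needs more than $k\ge C_1^{-1}(M_qD_q^q/V_f)^{1/(q-1)}$ iterations to halve the gap.

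For comparison, Altschuler and Parrilo (2023, Theorem 1.1) proved the following. On any smooth strongly convex function with condition number at most $\kappa$, gradient descent with the silver schedule reduces $\|x-x^*\|_2^2$ by a factor $\delta$ in $\mathcal O(\kappa^{\log_{1+\sqrt2}2}\log(1/\delta))$ iterations. The exponent is approximately $0.7864$.

**Corollary 3.** For every $\kappa\ge C_1$ and $A\ge1$, there is a problem with condition number at most $\kappa$ on which every $A$-admissible Newton run needs more than $\kappa/C_1$ iterations to halve the gap. Gradient descent with the silver schedule halves it in $\mathcal O(\kappa^{0.787})$ iterations.

## 7 Limitations

The proof uses $\alpha_i\ge0$ to keep the clocks moving forward. We do not know whether negative stepsizes can improve on $\mathcal O(k^{-3})$. The dimension grows with $k$ and $\log A$, so we do not cover fixed dimension, or adaptive ascent steps with no prescribed cap. Methods that leave the Newton line, through momentum or Euclidean regularization, are also outside our scope. Finally, our function has $D^2=\mathcal O(f_0)$. This does not exclude sharper bounds that use further parameters when $D^2\gg f_0$.

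# Appendix

## A Proofs

### A.1 Proof of Lemma 1

(a) We have $\psi''(z)=1+\ell^2g(z/\ell)$ with $g(u)=u^2/(1+u^2)$. The function $g$ takes values in $[0,1]$ and has bounded derivatives. Hence $1\le\psi''\le1+\ell^2$ and $|\psi^{(m)}|\le C\ell^{4-m}$ for $m=2,3,4$. The claim follows because $F$ is separable and $\lambda_s\ge1$.

(b) The function $\psi''$ is even and nondecreasing in $|z|$, and its formula gives $\psi''(\tau z)\ge\tau^2\psi''(z)$. Apply this in each coordinate.

(c) The same two properties give
$$
\psi'(z)^2=2\int_0^{|z|}\psi'\psi''\le2\psi''(z)\psi(z),\qquad
\psi(z)=z^2\int_0^1(1-\tau)\psi''(\tau z)\,d\tau\ge\frac{z^2\psi''(z)}{12}.
$$
By monotonicity,
$$
\psi''(a)b^2\le\max\{\psi''(a)a^2,\psi''(b)b^2\}\le12(\psi(a)+\psi(b)).
$$
All three inequalities also hold for $\lambda_s^2\psi(\cdot/\lambda_s)$ and for $z^2/2$. Summing over coordinates proves (c).

(d) If $|\delta|\le4\ell$, the right-hand side is nonpositive and convexity suffices. Otherwise, for $\tau\ge\frac12$ we have $|z+\tau\delta|\ge\ell$, and so $\psi''(z+\tau\delta)\ge\ell^2/2$. The left-hand side therefore equals
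$$
\delta^2\int_0^1(1-\tau)\psi''(z+\tau\delta)\,d\tau\ge\ell^2\delta^2/16.\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

Each term of the sum in (4) has the form $\chi(F/\rho^2)G$, where $(G,\rho)$ is $(U_s,r_s)$ or $(W_s,2r_s)$. At a given point, call the term *off* if $F\le\rho^2$, *on* if $F\ge2\rho^2$, and *switching* otherwise.

All derivatives of an off term vanish, and those of an on term equal those of $G$. The intervals $(r_s^2,2r_s^2)$ and $(4r_s^2,8r_s^2)$, for $s=0,\dots,S$, are pairwise disjoint. Thus at most one term is switching.

*Terms that are on.* At any point, at most two summands of $W_s$ have a nonzero value or derivative. Hence
$$
\|\nabla^mW_s\|_2\le C\lambda_s^{2-m},\qquad m=0,\dots,4.
$$
The functions $U_s$ are linear, and different $W_s$ depend on disjoint blocks. For $m=2,3,4$, the $m$-th derivative of the sum of all on terms is therefore block diagonal. By Cauchy–Schwarz, its norm is at most $C$, independently of $S$.

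*The switching term.* Here $\rho^2<F<2\rho^2$, so $|t_s|\le\sqrt{2F}\le2\rho$. For either choice of $G$,
$$
|G|\le C\rho^2,\qquad\|\nabla G\|_2\le C\rho,\qquad\|\nabla^mG\|_2\le C\quad(m=2,3,4). \tag{7}
$$
Put $\theta=\chi(F/\rho^2)$. Lemma 1(c) gives $|\langle\nabla F,h\rangle|\le2\rho|h|_x$, and hence
$$
|\langle\nabla\theta,h\rangle|\le C|h|_x/\rho,\qquad|\nabla^2\theta[h,h]|\le C|h|_x^2/\rho^2 .
$$
With (7) and $\|h\|_2\le|h|_x$, this yields $|\nabla^2(\theta G)[h,h]|\le C|h|_x^2$.

(a) We have shown that $|(\nabla^2f-\nabla^2F)[h,h]|\le C\varepsilon|h|_x^2$. Taking $C\varepsilon\le\frac1{10}$ gives the Hessian bounds. Since $f=F$ near the origin, integration along the segment $[0,x]$ gives the bounds on values.

(b) Consider again a switching term. By Lemma 1(a,c), $\|\nabla F\|_2\le C\ell\rho$. Since $\ell\le\sqrt\rho$, this and Lemma 1(a) give
$$
\|\nabla^m(F/\rho^2)\|_2\le C\rho^{-m/2},\qquad m=1,\dots,4.
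$$
The chain rule gives $\|\nabla^m\theta\|_2\le C\rho^{-m/2}$ for $m=0,\dots,4$. By (7), $\|\nabla^mG\|_2\le C\rho^{2-m/2}$ for the same $m$. The product rule now gives $\|\nabla^4(\theta G)\|_2\le C$.

Consequently, $\|\nabla^4f\|_2\le C$ and $\|\nabla^2f\|_2\le C\ell^2$ everywhere. For a unit vector $h$, Taylor's formula gives
$$
\|\nabla^2f(x+\ell h)-\nabla^2f(x)-\ell\,\nabla^3f(x)[h]\|_2\le C\ell^2,
$$
so $\|\nabla^3f\|_2\le C\ell$. For $p\in\{2,3\}$, we obtain
$$
\|\nabla^pf(x)-\nabla^pf(u)\|_2\le C\ell^{4-p}\min\{1,\|x-u\|_2/\ell\}\le C\ell^{4-p-\nu}\|x-u\|_2^\nu .
$$
Since $\|h\|_2^2\le\frac{10}9\|h\|_x^2$, passing to local norms changes only the constant.

(c) Write $\nabla f(x)=\bar Hx$ with $\bar H=\int_0^1\nabla^2f(\tau x)\,d\tau$. By (a) and Lemma 1(b), $0\preceq\bar H\preceq\frac{11}{10}\nabla^2F(x)$. Thus
$$
|\nabla f(x)|_x^*\le\tfrac{11}{10}|x|_x\le\tfrac{11}{10}\sqrt{12F(x)}.
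$$
Using (a) again,
$$
\|\nabla f\|_x^{*2}\le\tfrac{10}9|\nabla f|_x^{*2}\le17F,\qquad
\|v\|_2\le|v|_x\le\tfrac{10}9|\nabla f|_x^*\le5\sqrt F .
$$
Finally, $|\langle\nabla F,v\rangle|\le\sqrt{2F}\cdot5\sqrt F\le8F$. $\blacksquare$

### A.3 Proof of Lemma 3

Fix $x$ and write $v=v(x)$, $a_s=\chi(F/r_s^2)$ and $b_s=\chi(F/(4r_s^2))$. If a term $\chi(F/\rho^2)G$ is switching, put
$$
\chi_1=\rho^{-2}\chi'(F/\rho^2),\qquad\chi_2=\rho^{-4}\chi''(F/\rho^2).
$$
Otherwise put $G=0$ and $\chi_1=\chi_2=0$. Define the scalars
$$
\mu=1+\varepsilon\chi_1G,\qquad
\zeta=\chi_1\langle\nabla F,v\rangle,\qquad
\xi=\mu+\varepsilon\chi_2G\langle\nabla F,v\rangle+\varepsilon\chi_1\langle\nabla G,v\rangle .
$$
By (7) and Lemma 2(c), we have $|\zeta|\le C$ and $|\mu-1|,|\xi-1|\le C\varepsilon$. We take $\varepsilon$ small enough that $\mu,\xi\in[\frac9{10},\frac{11}{10}]$.

After differentiating (4), the equation $\nabla^2f\,v=-\nabla f$ becomes
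$$
\mu\nabla^2F\,v+\varepsilon\sum_sb_s\nabla^2W_s\,v
=-\xi\nabla F-\varepsilon\sum_s(a_s\nabla U_s+b_s\nabla W_s)-\varepsilon\zeta\nabla G .
$$
Fix a block $s$. Let $\tilde a=a_s+\zeta$ if the term with $U_s$ is switching, and $\tilde a=a_s$ otherwise. Define $\tilde b$ from $b_s$ and $W_s$ in the same way, so that $|\tilde b|\le C$. Dividing the rows of block $s$ by $\lambda_s$ gives
$$
\begin{aligned}
&\mu\psi''(Z_j)\dot Z_j+\varepsilon b_s\big[\omega'(T-j)\omega'(Z_j)\dot T+\omega(T-j)\omega''(Z_j)\dot Z_j\big]\\
&\qquad=-\xi\psi'(Z_j)-\varepsilon\tilde b\,\omega(T-j)\omega'(Z_j)
\end{aligned} \tag{8}
$$
and
$$
\begin{aligned}
&\mu\dot T+\varepsilon b_s\sum_j\big[\omega''(T-j)\omega(Z_j)\dot T+\omega'(T-j)\omega'(Z_j)\dot Z_j\big]\\
&\qquad=\varepsilon\tilde a\,\ell^3-\xi T-\varepsilon\tilde b\sum_j\omega'(T-j)\omega(Z_j).
\end{aligned} \tag{9}
$$

(a) The term with $W_s$ is off, so $b_s=\tilde b=0$. With $Z_j=0$, equation (8) reads $\mu\dot Z_j=0$.

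(b) The term with $U_s$ is on, so $\tilde a=1$. Also,
$$
|T|\le\sqrt{\eta F}/\lambda_s\le16\sqrt\eta\,\ell^3=\varepsilon\ell^3/10 .
$$
If $j\ge T+1$, then $Z_j=0$ and $\omega(T-j)=\omega'(T-j)=0$. Equation (8) gives $\dot Z_j=0$.

If $|T-j|<1$, then $|Z_j|\le\frac12$. Hence $\omega'(Z_j)=1$, $\omega''(Z_j)=0$, $1\le\psi''(Z_j)\le\frac54$ and $|\psi'(Z_j)|\le1$. Equation (8) gives
$$
\big|\mu\psi''(Z_j)\dot Z_j+\varepsilon b_s\omega'(T-j)\dot T\big|\le C,
\qquad\text{so}\qquad|\dot Z_j|\le C\varepsilon|\dot T|+C. \tag{10}
$$
Only these indices, at most two, contribute to (9). Substituting (10) yields
$$
|\mu\dot T-\varepsilon\ell^3|\le\tfrac{11}{100}\varepsilon\ell^3+C\varepsilon|\dot T|+C. \tag{11}
$$

We now fix $\varepsilon$, requiring also that $C\varepsilon\le\frac1{10}$ for the constants in (10) and (11). For all sufficiently large $\ell$, (11) implies
$$
\mu\dot T+\tfrac1{10}|\dot T|\ge\tfrac45\varepsilon\ell^3 .
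$$
This forces $\dot T>0$, and then $\dot T\ge\frac12\varepsilon\ell^3$. For large $\ell$, (10) now gives $|\dot Z_j|\le\dot T/4$ whenever $|T-j|<1$.

Let $\alpha\ge0$ and $T^+=T+\alpha\dot T\ge T$. Consider $j\in J$ with $j>T^+-1$, so that also $j>T-1$. If $j\ge T+1$, this coordinate stays zero. Otherwise $|T-j|<1$, and
$$
|Z_j+\alpha\dot Z_j|\le\tfrac14(T-j+1)+\tfrac14\alpha\dot T=\tfrac14(T^+-j+1).
$$
Thus the block stays clean.

(c) Now $b_s=1$. Let $j$ be an integer nearest to $T$. Then $|j|\le|T|+\frac12\le\ell^3$, so $j\in J$. Moreover, $|Z_j|\le\frac12$ and $\omega'(T-j)=1$. Since $\mu\psi''(Z_j)\le\frac{11}8$, (10) gives
$$
|\dot Z_j|\ge\tfrac8{11}\big(\tfrac12\varepsilon^2\ell^3-C\big)\ge\tfrac14\varepsilon^2\ell^3
$$
for large $\ell$. All requirements on $\ell$ depend only on $\varepsilon$, $\omega$ and $\chi$, and together they define $\ell_0$. $\blacksquare$

### A.4 Proof of Lemma 4

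The function $F$ is a sum of univariate convex functions. Apply Lemma 1(d) to the coordinate from Lemma 3(c), and bound every other summand below by its tangent. This gives
$$
F(x+\alpha v)\ge F(x)+\alpha\langle\nabla F(x),v\rangle+\lambda_s^2\Big(\frac{\varepsilon^4\ell^8\alpha^2}{256}-\ell^4\Big).
$$
We have $\lambda_s^2=r_s^2/\ell^6$ and $F(x)/256\le r_s^2\le F(x)$. With Lemma 2(c) and $a=2^{-16}\varepsilon^4$, we obtain
$$
F(x+\alpha v)\ge\big[1-8\alpha+a\ell^2\alpha^2-\ell^{-2}\big]F(x).
$$
Put $E=50/\eta$, and choose $\ell_1\ge\ell_0$ with $a\ell_1^2\ge2E$. For $\ell\ge\ell_1$,
$$
-8\alpha+a\ell^2\alpha^2-E(\alpha+\alpha^2)\ge\frac a2\ell^2\alpha^2-(8+E)\alpha\ge-\frac{(8+E)^2}{2a\ell^2}.
$$
This proves (5) with $K=1+(8+E)^2/(2a)$. $\blacksquare$

### A.5 Proof of Theorem 1

*Parameters.* Take the function (4) with
$$
\ell=\big\lceil\max\{\ell_1,\sqrt{3Kk}\}\big\rceil,\qquad S=\lceil k\log_4(6\ell A)\rceil .
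$$
Then $\ell^2=\mathcal O(k)$ and $d=\mathcal O(k^{5/2}\log(2kA))$. Put $\vartheta=1-K/\ell^2$. Bernoulli's inequality gives $\vartheta^k\ge\frac23$.

*Invariants.* Fix an $A$-admissible run. Write $F_i=F(x^i)$ and $\bar F_i=\max_{m\le i}F_m$, and let $t^i$ be the vector of clocks at $x^i$. We prove the following by induction for $0\le i\le k$:

1. $F_i\ge\vartheta^i\bar F_i$.
2. $\|t^i\|_2^2\le\eta_iF_i$, where $\eta_i=\frac\eta2\vartheta^{-i}\in[\frac\eta2,\eta]$.
3. Every block $s$ with $\bar F_i<256r_s^2$ is clean at $x^i$. If $\bar F_i\le4r_s^2$, then $z_s=0$ at $x^i$.
4. $\bar F_i\le(6\ell A)^{2i}F_0$.

All four hold for $i=0$. Assume them for some $i<k$, and write $\alpha=\alpha_i$. Note that $F_i\ge\frac23\bar F_i$.

*Invariant 3.* Since $\bar F_{i+1}\ge\bar F_i$, it suffices to consider blocks with $\bar F_i<256r_s^2$. If $\bar F_i\le4r_s^2$, Lemma 3(a) shows that $z_s$ stays zero. Otherwise $2r_s^2<F_i<256r_s^2$, and Lemma 3(b) shows that the block stays clean.

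*Invariant 1.* By invariant 4 and the choice of $S$, we have $16r_0^2\le\bar F_i\le16r_S^2$. Hence some $s\in\{0,\dots,S\}$ satisfies $16r_s^2\le\bar F_i<256r_s^2$. This block is clean, and $8r_s^2<F_i<256r_s^2$. Lemma 4 applies and gives
$$
F_{i+1}\ge\Big[\vartheta+\frac{50}\eta(\alpha+\alpha^2)\Big]F_i. \tag{12}
$$
In particular, $F_{i+1}\ge\vartheta^{i+1}\bar F_i$. Invariant 1 follows because $\bar F_{i+1}=\max\{\bar F_i,F_{i+1}\}$.

*Invariant 2.* By Lemma 2(c) and $\eta_i\le1$,
$$
\|t^{i+1}\|_2^2\le(\sqrt{\eta_i}+5\alpha)^2F_i\le\big[\eta_i+25(\alpha+\alpha^2)\big]F_i .
$$
Since $\eta_{i+1}\vartheta=\eta_i$ and $50\eta_{i+1}/\eta\ge25$, (12) shows that the right-hand side is at most $\eta_{i+1}F_{i+1}$.

*Invariant 4.* If $\alpha>1$, then (12) gives $F_{i+1}\ge100F_i$, and so $f(x^{i+1})>f(x^i)$ by Lemma 2(a). Admissibility therefore implies $\alpha\le A$ in all cases. By Lemmas 1(a) and 2(c),
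$$
F_{i+1}\le\big(1+8\alpha+25\ell^2\alpha^2\big)F_i\le(6\ell A)^2F_i .
$$
This completes the induction.

*The gap.* For $i\le k$, invariant 1 and Lemma 2(a) give
$$
f_i\ge\tfrac9{10}\cdot\tfrac23F_0=\tfrac35f_0 .
$$

*The diameter.* On $\mathcal Q$ we have $F\le\frac{10}9f_0$. For $x,u\in\mathcal Q$, Lemmas 1(c) and 2(a) give
$$
\|x-u\|_x^2\le\tfrac{11}5\big(|x|_x^2+|u|_x^2\big)\le\tfrac{11}5\big(24F(x)+12F(u)\big)\le88f_0 .
$$
Thus $D^2\le88f_0$, and $\|\nabla f(x^0)\|_{x^0}^*D\le\sqrt{17\cdot88}\,f_0\le39f_0$. Since $f_0=16\ell^6$, Lemma 2(b) gives
$$
M_qD^{q-2}\le C\ell^{4-q}\ell^{3(q-2)}=C\ell^{2(q-1)}=\mathcal O(k^{q-1}), \tag{13}
$$
uniformly in $q\in[2,4]$. Multiplying by $D^2\le88f_0$ proves the second inequality in (6).

*Bounded Hessian change.* Let $x=x^i$ and $u=x^{i+1}$ with $i<k$. By (12), $F(x)\le\frac32F(u)$. Lemmas 1(c) and 2(a) then give $\|u\|_x^2\le33F(u)$. By convexity, $\langle\nabla f(u),u\rangle\ge f(u)\ge\frac9{10}F(u)$. Therefore
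$$
\|\nabla f(u)\|_x^{*2}\ge\frac{\langle\nabla f(u),u\rangle^2}{\|u\|_x^2}\ge\frac{0.81}{33}F(u)\ge10^{-3}\|\nabla f(u)\|_u^{*2},
$$
where the last step uses Lemma 2(c). $\blacksquare$

### A.6 Proof of Theorem 2

Fix $x$ and $h$, and put $r=\|h\|_x$ and $\varphi(\tau)=f(x+\tau h)$. We claim that
$$
\tfrac13r^2-\tfrac M2r^q\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\tfrac23r^2+\tfrac M2r^q. \tag{14}
$$
The middle expression equals $\int_0^1(1-\tau)\varphi''(\tau)\,d\tau$. For $p=2$, the claim follows from $|\varphi''(\tau)-r^2|\le Mr^q$. For $p=3$ and $|\tau|\le1$, we have
$$
|\varphi''(\tau)-r^2-\tau\varphi'''(0)|\le M|\tau|r^q .
$$
Since $\varphi''(\pm1)\ge0$, this gives $|\varphi'''(0)|\le r^2+Mr^q$. The integral then differs from $r^2/2$ by at most $r^2/6+Mr^q/3$, which proves (14).

Consider the upper model
$$
m(h)=\langle\nabla f(x),h\rangle+\tfrac23\|h\|_x^2+\tfrac M2\|h\|_x^q .
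$$
By its optimality condition, its minimizer is $\alpha v(x)$ for some $\alpha\in[0,\frac34]$. The Greedy Newton iterate $x^+$ therefore satisfies, for every $h$,
$$
f(x^+)-f(x)\le m(h/2)\le\tfrac12\big(f(x+h)-f(x)\big)+\tfrac38M\|h\|_x^q .
$$
The second inequality uses the lower bound in (14) and $q\ge2$. Taking $x=x^i$ and $h=\tau(x^*-x^i)$ with $\tau\in[0,1]$ gives
$$
f_{i+1}\le(1-\tau/2)f_i+\tfrac38M\tau^qD^q .
$$

We may assume $f_k>0$. Put $u_i=(2f_i/(3MD^q))^{1/(q-1)}$ and choose $\tau=\min\{1,u_i\}$. Then $f_{i+1}\le(1-\tau/4)f_i$.

If $u_i>1$ for all $i<k/2$, we obtain $f_k\le(3/4)^{k/2}f_0$. Otherwise $u_i\le1$ from some index below $k/2$ onward. For those indices,
$$
u_{i+1}\le u_i(1-u_i/4)^{1/3}\le u_i(1-u_i/12),
$$
so $1/u_{i+1}\ge1/u_i+1/12$. Hence $u_k\le24/k$, which gives the first term of the bound. $\blacksquare$

### A.7 Proof of Corollary 1

For the upper bound, apply Theorem 2 with $M=\mathcal Rf_0/D^q$. Greedy Newton is admissible, and it halves the gap within $\mathcal O(\mathcal R^{1/(q-1)})$ iterations.

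For the lower bound, let $k=\lfloor(\mathcal R/C_0)^{1/(q-1)}\rfloor$. If $k\ge1$, the problem from Theorem 1 satisfies $M_qD^q\le\mathcal Rf_0$ and requires at least $k+1$ iterations. If $k=0$, a positive definite quadratic belongs to the class and requires one iteration. $\blacksquare$

### A.8 Proof of Proposition 1

By Lemmas 1(a) and 2(a), the condition number is at most $\frac{11}9(1+\ell^2)=\mathcal O(k)$.

By Lemmas 1(b) and 2(a), the function $\varphi(\tau)=f(\tau x)$ satisfies $\varphi''(\tau)\ge\frac9{11}\tau^2\|x\|_x^2$ on $[0,1]$. Thus $\varphi(\tau)-\frac3{44}\tau^4\|x\|_x^2$ is convex there and vanishes at zero. It follows that
$$
f(\tau x)\le\tau f(x)-\tfrac3{44}(\tau-\tau^4)\|x\|_x^2\le\tau f(x)-\tfrac1{16}\tau(1-\tau)\|x\|_x^2 ,
$$
which is uniform star-convexity with $\mu_2=\frac18$.

For real $a,b$, the set of $\tau\in[0,1]$ with $|a+\tau(b-a)|\ge|a|/2$ has measure at least $\frac14$. Indeed, it contains $[0,\frac14]$ if $|b-a|\le2|a|$, and otherwise its complement has measure less than $\frac12$. On this set, $\psi''(a+\tau(b-a))\ge\psi''(a)/4$. Applying this in each coordinate gives
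$$
\int_0^1\nabla^2F(x+\tau(u-x))\,d\tau\succeq\tfrac1{16}\nabla^2F(x).
$$
By Lemma 2(a),
$$
\langle\nabla f(x)-\nabla f(u),x-u\rangle\ge\tfrac1{20}\|x-u\|_x^2 .
$$
Hence $D_q^q/V_f\le20D^{q-2}$, and (13) completes the proof. $\blacksquare$

### A.9 Proof of Corollary 3

Apply Theorem 1 and Proposition 1 with $k=\lfloor\kappa/C_1\rfloor$. Every $A$-admissible Newton run needs at least $k+1>\kappa/C_1$ iterations to halve the gap.

For a function with condition number at most $\kappa$, reducing $\|x-x^*\|_2^2$ by the factor $\delta=1/(2\kappa)$ halves the gap. The theorem of Altschuler and Parrilo (2023) therefore gives $\mathcal O(\kappa^{\log_{1+\sqrt2}2}\log(2\kappa))=\mathcal O(\kappa^{0.787})$ iterations for gradient descent. $\blacksquare$
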